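# Sharp and Dimension-Free Error Bounds for Penalized Boolean Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quartic (Ginzburg–Landau) penalty approximation of a Boolean polynomial program of degree $d$ in $n$ variables. Niu and Glowinski bounded the distance $\delta$ from its global minimizers to $\{\pm1\}^n$ by $O(\sqrt n\,\varepsilon)$, where $\varepsilon$ is the penalty parameter. We first extend their bound to all local minimizers, with an asymptotically optimal dependence on $d$. We then remove the dimension. Let $d\ge4$, and let the objective vary by at most $2M$ on $[-1,1]^n$. Without quadratic regularization, and below an explicit threshold on $\varepsilon$, we determine the largest possible value of $\delta$ exactly. It is independent of $n$, lies between $\frac12d^2M\varepsilon$ and $\frac58d^2M\varepsilon$, and is attained by a Chebyshev polynomial of one variable. For $d\ge5$ and $n\ge64$, the threshold is sharp up to a factor $1-1/n$. For multilinear objectives the factor $d^2$ becomes $\min\{d,\sqrt n\}$, which is the optimal order.

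**Keywords** Boolean polynomial programs · Quartic penalty · Error bounds · Markov–Bernstein inequalities

**Mathematics Subject Classification** 90C09 · 90C26 · 90C30 · 41A17

## 1 Introduction

The minimization of a polynomial $\Pi$ over $\{\pm1\}^n$, known as pseudo-Boolean optimization [2], includes maximum cut, maximum satisfiability and the ground state problem for spin systems. A common strategy is to let the variables be real, add a double-well penalty of strength $1/\varepsilon$, and round the output of a continuous method. Such methods return local minimizers at best. It is therefore important to know the distance $\delta$ from an *arbitrary* local minimizer to $\{\pm1\}^n$.

Three lines of work bear on this question. First, Niu and Glowinski [11] posed the penalized problem on a ball $B_r$ of radius $r>\sqrt n$, with a regularization parameter $c\ge0$, and proved
$$\delta\le\frac{4\varepsilon}{1+2c\varepsilon}\big(c\sqrt n+G_r\big),\qquad G_r=\max_{B_r}\|\nabla\Pi\|_2.\tag{1}$$
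They deduced $\delta\le4(c+L_r)\sqrt n\,\varepsilon$, where $L_r$ is explicit and grows like $r^{d-1}$. Their proof compares the minimizer with a Boolean point. It thus covers global minimizers, and those local minimizers which are optimal on a ball reaching $\{\pm1\}^n$. To our knowledge, (1) is the best explicit estimate available for this problem.

Second, there are perturbation results. MacKay and Sepulchre [9] continued the steady states of uncoupled bistable units to weakly coupled networks. For quadratic Ising objectives, Liu, Wang, Xiao and Yu [8] showed that, for a sufficiently strong penalty, all local minimizers approach Boolean points and global minimizers round to optimal ones. Their thresholds depend on the instance and are not explicit.

Third, one can design box-constrained penalties whose local minimizers are exactly binary, as in Li and Zhou [7] and Banerjee, Mahapatra and Chaudhury [1]. These results do not estimate the error of the inexact penalty considered here.

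Our method combines the second-order optimality conditions with Markov–Bernstein inequalities. The inequalities themselves are known. We refer to Sarantopoulos [13] and Harris [6] for normed spaces, and to Filmus, Hatami, Keller and Lifshitz [5] and Eskenazis and Ivanisvili [4] for the Boolean cube.

*Our contributions* are the following, with $c=0$ in the last three.

1. For every $\varepsilon$, bound (1) holds at all local minimizers with $4$ replaced by $\max\{4,d+1\}$. For even $d$, no constant below $d-1$ is possible (Theorem 1).
2. For $d\le3$ and every $\varepsilon$, even the $\ell_1$ distance to $\{\pm1\}^n$ is bounded in terms of $\varepsilon M$ alone (Theorem 2).
3. Our main result is the exact worst-case value of $\delta$ for $d\ge4$ and small $\varepsilon$. It depends on neither $n$ nor $r$ (Theorem 3). We also locate the value of $\varepsilon$ at which it breaks down (Proposition 1).
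4. We replace $G_r$ by the gradient bound on $[-1,1]^n$, and the constant $4$ by $\frac12+o(1)$. This gives the optimal order $\min\{d,\sqrt n\}\,\varepsilon M$ for multilinear objectives, and an explicit rounding guarantee (Theorem 4 and Proposition 2).

## 2 Problem Formulations

Let $n\ge2$ and $d\ge2$, and let $\Pi$ be a nonconstant real polynomial on $\mathbb R^n$ of degree at most $d$. Vectors are denoted by capital letters and their coordinates by lower case letters. The canonical basis is $E_1,\dots,E_n$. We write $Q_t=[-t,t]^n$, and $B_r$ is the closed Euclidean ball of radius $r$ about the origin, with $B_\infty=\mathbb R^n$.

The Boolean program is to find $\Pi^*=\min_{\{\pm1\}^n}\Pi$. For $\varepsilon>0$, $c\ge0$ and $\sqrt n<r\le\infty$, its penalty approximation is
$$\min_{V\in B_r}J_\varepsilon(V),\qquad J_\varepsilon(V)=\frac1{4\varepsilon}\sum_{i=1}^n(v_i^2-1)^2+\frac c2\|V\|_2^2+\Pi(V).\tag{2}$$

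Throughout, $U$ is **any local minimizer** of (2), and $S$ is its vector of signs, with $\operatorname{sign}0=1$. We set
$$a_i=|u_i|-1,\qquad w_i=|u_i|(1+|u_i|)=2+3a_i+a_i^2,\qquad R=\max\{1,\|U\|_\infty\}.$$
The distance from $U$ to $\{\pm1\}^n$ is then $\delta=\|U-S\|_2=(\sum_ia_i^2)^{1/2}$. An index $i$ is called *outer* if $a_i>0$ and *inner* otherwise. If $\|U\|_2=r$, there is at least one outer index.

Let $M$ be any number with $\max_{Q_1}\Pi-\min_{Q_1}\Pi\le2M$, and put
$$\eta=\varepsilon M,\qquad L=\max_{Q_1}\|\nabla\Pi\|_\infty,\qquad G=\max_{Q_1}\|\nabla\Pi\|_2.$$
Clearly $L\le G\le G_r$. When $\Pi$ is multilinear, all these extrema over $Q_1$ are attained at Boolean points.

## 3 Optimality Conditions And Polynomial Inequalities

**Lemma 1.** *There is $\mu\ge c\varepsilon$, with $\mu=c\varepsilon$ if $\|U\|_2<r$, such that*
$$u_i(u_i^2-1+\mu)=-\varepsilon\,\partial_i\Pi(U),\qquad i=1,\dots,n,\tag{3}$$
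$$\sum_i(3u_i^2-1+\mu)x_i^2+\varepsilon\langle\nabla^2\Pi(U)X,X\rangle\ge0.\tag{4}$$
*Here (4) holds for all $X\perp U$, and for all $X$ if $\|U\|_2<r$. Moreover,*
$$\sum_iw_ia_i^2+c\varepsilon\delta^2\le\varepsilon\langle cS+\nabla\Pi(U),S-U\rangle.\tag{5}$$

*Proof.* The constraint $\|V\|_2^2\le r^2$ has a nonzero gradient where it is active. Hence the first and second order necessary conditions [12, Chapter 12] hold with a multiplier $\lambda\ge0$. They are (3) and (4), with $\mu=\varepsilon(c+2\lambda)$. Since the segment $[U,S]$ lies in $B_r$, we also have $\langle\nabla J_\varepsilon(U),S-U\rangle\ge0$, which is (5). ∎

Let $T_p$ be the Chebyshev polynomial defined by $T_p(\cos\alpha)=\cos p\alpha$. We use two classical facts [3]. The first is Bernstein's inequality: a real trigonometric polynomial $g$ of degree at most $p$ satisfies $\max|g'|\le p\max|g|$. The second is the identity
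$$T_p^{(j+1)}(1)=\frac{p^2-j^2}{2j+1}\,T_p^{(j)}(1),\qquad j\ge0.\tag{6}$$
By (6), the polynomial $T_p(1+s)$ has nonnegative coefficients, and
$$T_p(1+s)\le\exp(p^2s),\qquad T_p'(1+s)\le p^2\exp(p^2s/3),\qquad s\ge0.\tag{7}$$

The next lemma is known. We include its short proof, which follows the inscribed ellipse method of [13].

**Lemma 2.** *Let $q$ be a real polynomial of degree at most $p$, with $p\ge1$.*

*(i) If $|q|\le1$ on $Q_t$, then $\sum_i\sqrt{t^2-v_i^2}\,|\partial_iq(V)|\le p$ for $V\in Q_t$.*

*(ii) If $|q|\le1$ on $Q_1$ and $t\ge1$, then $\|\nabla q\|_1\le T_p'(t)$ and $|q|\le T_p(t)$ on $Q_t$.*

*(iii) If $r<\infty$, $|q|\le1$ on $B_r$, $V\in B_r$, and $X\perp V$ is a unit vector, then $|\langle\nabla q(V),X\rangle|\le p/r$.*

*Proof.* For (i), write $v_i=t\cos\theta_i$ and apply Bernstein's inequality at $\alpha=0$ to $q\big((t\cos(\theta_i\pm\alpha))_i\big)$, choosing each sign suitably. For (iii), apply it to $q(V\cos\alpha+rX\sin\alpha)$.

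For (ii), fix $X\in Q_1$ and let $z_1,\dots,z_p$ be the zeros of $T_p$. By (i),
$$\|\nabla q(z_lX)\|_1\le p\,(1-z_l^2)^{-1/2}=|T_p'(z_l)|.$$
The map $t\mapsto\nabla q(tX)$ has degree less than $p$. Lagrange interpolation at the $z_l$ therefore gives, for $t\ge1$,
$$\|\nabla q(tX)\|_1\le\sum_l\frac{T_p(t)}{t-z_l}=T_p'(t).$$
Integrating from $1$ to $t$ yields $|q(tX)|\le T_p(t)$. ∎

We shall compare several polynomials with the cubic
$$\psi(s)=s(1+s)(2+s)=2s+3s^2+s^3.$$
Note that $\psi(t-1)=t(t^2-1)$. Since $\mu\ge0$, relation (3) gives
$$\psi(a_i)\le\varepsilon|\partial_i\Pi(U)|\quad\text{for every outer index }i.\tag{8}$$

**Lemma 3.** *Let $H(s)=\sum_jh_js^j$ be a polynomial with nonnegative coefficients. Assume that $h_0>0$, $h_1<2$, and either $h_2\le3$ or $h_3\ge h_2/3$. If $H(s_0)<\psi(s_0)$ for some $s_0>0$, then $H-\psi$ has a smallest positive root $s^*<s_0$, and $H<\psi$ on $(s^*,s_0]$.*

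*Proof.* The coefficients $h_0,\ h_1-2,\ h_2-3,\ h_3-1,\ h_4,\dots$ change sign at most twice. By Descartes' rule, $H-\psi$ has at most two positive roots, counted with multiplicity. It is positive at $0$ and negative at $s_0$, so the number of its roots in $(0,s_0)$ is odd, hence equal to one. ∎

## 4 Estimating The Distance Between All Local Minimizers And $\{\pm1\}^n$

The weight $w_i$ in (5) vanishes at $u_i=0$, so the difficulty comes from small coordinates. We show that a single small coordinate forces $\varepsilon(c\sqrt n+G_r)$ to be at least of order $\sqrt n/d$.

**Theorem 1.** *Let $d\ge3$ and $r<\infty$. For all $\varepsilon>0$ and $c\ge0$, every local minimizer of (2) satisfies*
$$\delta\le\frac{(d+1)\,\varepsilon}{1+2c\varepsilon}\big(c\sqrt n+G_r\big).$$
*For even $d$ and any $n\ge2$, the factor $d+1$ cannot be replaced by a number smaller than $d-1$.*

*Proof.* Put $b=c\varepsilon$, $\gamma=\varepsilon G_r$, $\Gamma=b\sqrt n+\gamma$, $m=\min_i|u_i|$ and $w=m(1+m)$. By (5),
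$$(w+b)\delta^2\le\sum_iw_ia_i^2+b\delta^2\le\Gamma\delta.$$
This proves the bound if $w+b\ge(1+2b)/(d+1)$. In the remaining case, $d\ge3$ gives
$$w+\frac b2<\frac1{d+1}\le\frac14.\tag{9}$$
In particular $m<0.21$ and $b<1/2$.

▷ *A first bound on $\delta$.* Inner indices satisfy $a_i^2\le(1-m)^2$, and outer indices satisfy $w_i\ge2$. Thus $\delta^2\le(1-m)^2n+\Gamma\delta/2$, and so
$$\delta\le(1-m)\sqrt n+\Gamma/2.\tag{10}$$

▷ *A bound on $\sqrt n$.* If $\|U\|_2=r$, multiply (3) by $u_i$ and sum. Since $\sum_iu_i^2(u_i^2-1)\ge\sum_i(u_i^2-1)>0$, we get $\mu r^2\le\gamma r$. Hence $\mu\le b+\gamma/r$ in all cases.

Let $|u_i|=m$ and $j\ne i$. Take $X=E_i$ if $m=0$, and $X=(u_jE_i-u_iE_j)/(u_i^2+u_j^2)^{1/2}$ otherwise. Then $X$ is a unit vector orthogonal to $U$, and $\sum_l3u_l^2x_l^2\le6m^2$. Lemma 2(iii), applied to $\langle\nabla\Pi,X\rangle$, bounds the last term of (4) by $(d-1)\gamma/r$. Therefore $1-6m^2\le b+d\gamma/\sqrt n$, and
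$$(1-6m^2)(1+2b)\sqrt n\le\big(1-6m^2+(d-1)b\big)\sqrt n\le d\,\Gamma.$$

▷ *Combining the bounds.* With (10), we obtain
$$(1+2b)\,\delta\le\Big(\frac{1-m}{1-6m^2}\,d+\frac12+b\Big)\Gamma.$$
If $m\le1/6$, the bracket is at most $d+1$. If $m>1/6$, then $w>7/36$, and (9) forces $d\le4$ and $b<1/9$. Moreover $1-m\le1.08(1-6m^2)$ on $[0,0.21]$, by concavity and the values at the endpoints. The bracket is then at most $d+0.32+\frac12+\frac19<d+1$.

▷ *Optimality.* Let $d$ be even, $c=0$, $A>0$ and
$$\Pi(V)=\pm A\int_0^{\|V\|_2}T_{d-1}(s/r)\,ds,$$
where the sign is that of $T_{d-1}'(0)$. As $T_{d-1}$ is odd, $\Pi$ is a polynomial of degree $d$. We have $G_r=A$, $\nabla\Pi(0)=0$ and $\nabla^2\Pi(0)=A(d-1)r^{-1}I$. The origin is thus a strict local minimizer when $\varepsilon A>r/(d-1)$, and there $\delta=\sqrt n$. Letting $\varepsilon A\downarrow r/(d-1)$ and $r\downarrow\sqrt n$ gives $\delta/(\varepsilon G_r)\to d-1$. ∎

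*Remark 1.* For quadratic and cubic objectives, (1) therefore holds unchanged at every local minimizer. For $d\ge6$, it fails for local minimizers in general.

## 5 Removing The Dimension From The Estimate

In this section $c=0$, which is the value recommended in [11]. Subsection 6.2 reduces the case $0<c<1/\varepsilon$ to this one.

### 5.1 A Bound for Every $\varepsilon$

**Theorem 2.** *For every $\varepsilon>0$, every local minimizer of (2) satisfies*
$$R(R^2-1)\le\eta\,T_d'(R),\qquad\max\{\|U-S\|_1,\ \delta^2\}\le5d\,\eta\,T_d'(R).\tag{11}$$

*Proof.* Put $\Phi=\eta T_d'(R)$. Lemma 2(ii), applied to $\Pi$ minus a constant, gives
$$\varepsilon\|\nabla\Pi\|_1\le\Phi\quad\text{on }Q_R.\tag{12}$$
By (8), $\sum_{\rm outer}\psi(a_i)\le\Phi$, which implies the first inequality. For outer indices, $\psi(a_i)$ dominates each of $a_i$, $a_i^2$ and $u_i^2-1$. For inner indices, $a_i^2\le|a_i|$. It thus suffices to show that $\sum_{\rm inner}|a_i|\le(5d-1)\Phi$.

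If $\|U\|_2=r$, then $\sum_i(u_i^2-1)>0$, and so
$$\sum_{\rm inner}|a_i|\le\sum_{\rm inner}(1-u_i^2)\le\sum_{\rm outer}(u_i^2-1)\le\Phi.$$

If $\|U\|_2<r$, then $\mu=0$ and $w_i|a_i|=\varepsilon|\partial_i\Pi(U)|$. The indices with $|u_i|\ge1/2$ therefore contribute at most $\frac43\Phi$. Let $I$ be the set of the other indices, and put $X=\sum_{i\in I}E_i$ and $q=\varepsilon\langle\nabla\Pi,X\rangle$. Then $|q|\le\Phi$ on $Q_R$. By (4) and Lemma 2(i),
$$\frac{|I|}4\le\sum_{i\in I}\partial_iq(U)\le\frac2{\sqrt3}(d-1)\Phi.$$
Hence $I$ contributes at most $|I|\le5(d-1)\Phi$. ∎

*Remark 2.* The first inequality in (11) gives $R^2\le1+4\eta$ for $d=2$, and $R\le1+12\eta$ for $d=3$. For $d=4$ and $\eta<1/32$, it gives $R^2\le(1-32\eta)^{-1}$. In these cases, (11) bounds $\|U-S\|_1$ by a function of $\eta$ alone, which is $O(\eta)$ as $\eta\to0$.

### 5.2 The Exact Worst Case

We first show that a weak coupling keeps every coordinate near a well, whether or not the constraint is active.

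**Lemma 4.** *Suppose that $\varepsilon\|\nabla\Pi\|_\infty\le\phi$ on $Q_R$, where $\phi\le\min\{\frac1{12},\frac4{3d^2}\}$. Then*
$$\|U-S\|_\infty\le\frac{10}9\phi,\qquad\delta\le\frac{\varepsilon\|\nabla\Pi(U)\|_2}{2-\frac{10}3\phi}\le\frac35\,\varepsilon\|\nabla\Pi(U)\|_2.$$

*Proof.* For an outer index $j$, relation (3) gives $a_j\le\phi/2$ and $\mu\le\phi$. If there is no outer index, then $\mu=0$. For an inner index $i$, relation (3) therefore gives $|u_i|(1-u_i^2)\le\phi(1+|u_i|)$, that is,
$$|u_i|(1-|u_i|)\le\phi<0.09.$$
So either $|u_i|<0.1$, or $|u_i|>0.9$ and $|a_i|\le\frac{10}9\phi$.

Suppose that $|u_i|<0.1$. Take $X=E_i$ if $\|U\|_2<r$. Otherwise take $X=E_i-(u_i/u_j)E_j$ with $j$ outer, so that $X\perp U$ and $|x_j|<0.1$. In both cases the sum in (4) is at most $6u_i^2-1+\mu<-0.85$.

The polynomial $q=\varepsilon\langle\nabla\Pi,X\rangle$ satisfies $|q|\le1.1\phi$ on $Q_R$. We bound $\partial_iq$ by Lemma 2(i), and $\partial_jq$ by Lemma 2(ii) applied to $q(R\,\cdot)$ with $t=1$. Since $d^2\phi\le4/3$ and $d\phi\le1/3$, the last term of (4) satisfies
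$$\langle\nabla q(U),X\rangle\le\frac{1.1\,d\phi}{\sqrt{0.99}}+0.11\,d^2\phi<0.52.$$
This contradicts (4). Hence $|a_i|\le\frac{10}9\phi$ and $w_i\ge2-\frac{10}3\phi$ for all $i$. The bound on $\delta$ now follows from (5). ∎

**Theorem 3.** *Let $d\ge4$ and $\eta=\varepsilon M\le d^{-4}$. The equation*
$$s(1+s)(2+s)=\eta\,T_d'(1+s)$$
*has a smallest positive root $\delta^*$, and $\frac12d^2\eta\le\delta^*\le\frac58d^2\eta$.*

*(i) Let $\rho>1$ satisfy*
$$\eta\,T_d'(\rho)<\rho(\rho^2-1).\tag{13}$$
*Then every local minimizer of (2) with $\|U\|_\infty\le\rho$ satisfies*
$$\boxed{\ \delta\le\delta^*.\ }$$
*In particular, this holds for all local minimizers if $d=4$, or if (13) holds with $\rho=r$.*

*(ii) For every $n$, and every $r$ with $r^2\ge n-1+(1+\delta^*)^2$, the objective $\Pi(V)=-MT_d(v_1)$ gives a local minimizer with $\delta=\delta^*$. This minimizer is global if (13) holds with $\rho=r$.*

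*Proof.* Put $H(s)=\eta T_d'(1+s)=\sum_jh_js^j$. By (6),
$$h_0=d^2\eta,\qquad\frac{h_1}{h_0}=\frac{d^2-1}3\ge5,\qquad h_1<\frac13,\qquad\frac{h_3}{h_2}=\frac{d^2-9}{21}\ge\frac13.$$
Thus Lemma 3 applies to $H$.

▷ *The root $\delta^*$.* By (7), $H(x/d^2)\le d^{-2}\exp(x/3)$. Hence $H<\psi$ at $\frac23d^{-2}$ and at $d^{-2}$. So $\delta^*$ exists, $\delta^*<\frac23d^{-2}$, and
$$H<\psi\quad\text{on }(\delta^*,d^{-2}].\tag{14}$$
Put $\phi=H(\delta^*)=\psi(\delta^*)$. Then $2\delta^*\le\phi\le d^2\eta\exp(2/9)\le\frac54d^2\eta$. In the other direction, $d^2\eta(1+5\delta^*)\le\phi\le2\delta^*(1+5\delta^*)$. This proves both bounds on $\delta^*$.

▷ *A preliminary bound.* By (11), $\psi(R-1)\le H(R-1)$. Since $R\le\rho$, condition (13) and Lemma 3 give $R-1\le\delta^*$. By (12), $\varepsilon\|\nabla\Pi\|_1\le\phi$ on $Q_R$, and $\phi\le\frac54d^{-2}<\frac1{12}$. Lemma 4 yields
$$\delta\le\tfrac35\phi<d^{-2}\le\tfrac1{16}.$$
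In view of (14), it remains to prove that $\psi(\delta)\le H(\delta)$.

We may assume $\delta>0$. Put $a=\max_i|a_i|$ and $a_+=R-1$, so that $0\le a_+\le a\le\delta$. All weights satisfy $w_i\ge2-3\delta$. By (5) and (12),
$$\sum_iw_ia_i^2\le a\,H(a_+).\tag{15}$$

▷ *The case $a=a_+$.* We have $\delta^2-a^2\ge2a(\delta-a)$. Also $2(2-3\delta)\ge\psi'(\delta)$, because $\delta\le1/16$. Separating an index with $a_i=a$ and using the convexity of $\psi$ on $[0,\infty)$, we get
$$\sum_iw_ia_i^2\ge a\psi(a)+(2-3\delta)(\delta^2-a^2)\ge a\big[\psi(a)+\psi'(\delta)(\delta-a)\big]\ge a\psi(\delta).$$
Then (15) gives $\psi(\delta)\le H(a)\le H(\delta)$.

▷ *The case $a>a_+$.* Now $a$ is attained at an inner index, so $a^2+a_+^2\le\delta^2$. By the Cauchy–Schwarz inequality,
$$a(1+5a_+)\le a+5\delta a_+\le\delta\sqrt{1+25\delta^2}.$$
The function $H(s)/(1+5s)$ is nondecreasing on $[0,\infty)$, since $h_1\ge5h_0$ and all $h_j\ge0$. Hence (15) implies
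$$(2-3\delta)\delta^2\le\frac{a(1+5a_+)}{1+5\delta}H(\delta)\le\frac{\delta\sqrt{1+25\delta^2}}{1+5\delta}H(\delta).$$
For $\delta\le1/16$, we have
$$(1+\delta)(2+\delta)\sqrt{1+25\delta^2}\le2+3\delta+29\delta^2\le2+7\delta-15\delta^2=(2-3\delta)(1+5\delta).$$
Again $\psi(\delta)\le H(\delta)$, so $\delta\le\delta^*$ in both cases.

For $d=4$, we have $T_4'(\rho)=32\rho^3-16\rho$ and $32\eta<1$. Thus (13) holds for all large $\rho$, which completes (i).

▷ *Equality.* For $\Pi=-MT_d(v_1)$,
$$\varepsilon J_\varepsilon(V)=g(v_1)+\frac14\sum_{i\ge2}(v_i^2-1)^2,\qquad g(t)=\frac14(t^2-1)^2-\eta T_d(t).$$
The derivative $g'(1+s)=\psi(s)-H(s)$ changes sign from negative to positive at $\delta^*$. So $(1+\delta^*,1,\dots,1)$ is a local minimizer.

If (13) holds with $\rho=r$, then $1+\delta^*$ minimizes $g$ on $[1,r]$, by Lemma 3. Moreover $g\ge g(1)$ on $[-1,1]$, and $g(-t)\ge g(t)$ for $t\ge1$. The minimizer is therefore global. ∎

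Condition (13) with $\rho=r$ is nearly necessary.

**Proposition 1.** *If $r<\infty$ and $\eta\,T_d'(r)>r^3$, then problem (2) with $\Pi=-MT_d(v_1)$ has a strict local minimizer with $\delta>\sqrt{n-1}$.*

*Proof.* At $U=rE_1$, relation (3) holds with $\mu=1+(\eta T_d'(r)-r^3)/r>1$. For $X\perp U$, the quadratic form in (4) equals $(\mu-1)\|X\|_2^2$. The multiplier is positive and the form is positive definite on the tangent space. These are the second order sufficient conditions [12, Chapter 12]. ∎

*Remark 3.* Let $d\ge5$ and $n\ge64$, so that $r>8$. The zeros of $T_d'$ lie symmetrically in $(-1,1)$, whence
$$T_d'(r)\ge d\,2^{d-1}(r^2-1)^{(d-1)/2}\ge126\,d\,15^{d-5}\,r(r^2-1)\ge d^4\,r(r^2-1).$$
Thus (13) with $\rho=r$ already implies $\eta\le d^{-4}$. The worst-case distance is at most $\delta^*$ when $\eta<r(r^2-1)/T_d'(r)$, and it exceeds $\sqrt{n-1}$ when $\eta>r^3/T_d'(r)$. The ratio of these two thresholds is $1-r^{-2}>1-1/n$.

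For $d=4$, Proposition 1 shows that the value $1/32$ in Remark 2 is optimal. In this case $\delta^*=\sqrt{(1-16\eta)/(1-32\eta)}-1$.

### 5.3 Multilinear And Sparse Objectives

In a given family of problems, $M$ may grow with $n$ while $L$ stays bounded. The next theorem therefore places its hypotheses on $L$. Let $k\le d$ be a bound on the degree of $\Pi$ in each variable, and set
$$K=k\min\{d,\ k\sqrt n\}.$$
For multilinear objectives, $K=\min\{d,\sqrt n\}$.

**Theorem 4.** *Suppose that $\kappa:=d^2\varepsilon L\le\frac14$, and that $\varepsilon L\,T_{d-1}(\rho)<\rho(\rho^2-1)$ for some $\rho\ge R$. The second condition is automatic for $d\le4$. Then*
$$\|U-S\|_\infty\le\tfrac43\varepsilon L,\qquad\delta\le\big(\tfrac12+\kappa\big)\varepsilon G\le\big(\tfrac12+\kappa\big)K\varepsilon M.$$
*If moreover $U$ is a global minimizer, then*
$$\Pi(S)-\Pi^*\le\tfrac25\varepsilon G^2\le\tfrac25\kappa M.$$

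*Proof.* For $d\le4$, we have $T_{d-1}(\rho)\le4\rho^3$ and $4\varepsilon L<1$, so the second condition holds for large $\rho$.

▷ *Localization.* Put $H(s)=\varepsilon L\,T_{d-1}(1+s)$. By (6), $h_1\le\kappa$. If $d\le3$, then $h_2\le2\varepsilon L<3$. If $d\ge4$, then $h_3/h_2=((d-1)^2-4)/15\ge1/3$. So Lemma 3 applies.

By (8) and Lemma 2(ii) applied to $\partial_i\Pi$, we have $\psi(R-1)\le H(R-1)$. The hypothesis on $\rho$ then gives $R-1\le s^*$. At $s_0=0.6\,\varepsilon L$, relation (7) yields
$$T_{d-1}(1+s_0)\le\exp(0.6\kappa)\le1+0.7\kappa<1.2.$$
Hence $H(s_0)<2s_0<\psi(s_0)$, and $R-1\le s^*<s_0$. Applying Lemma 2(ii) to the directional derivatives of $\Pi$, we obtain
$$\|\nabla\Pi\|_\infty\le1.2L,\qquad\|\nabla\Pi\|_2\le(1+0.7\kappa)G\qquad\text{on }Q_R.$$

▷ *The distance.* Lemma 4 applies with $\phi=1.2\,\varepsilon L\le0.3/d^2$. It gives $\|U-S\|_\infty\le\frac43\varepsilon L$. Since $\frac{10}3\phi\le\kappa$, it also gives
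$$\delta\le\frac{1+0.7\kappa}{2-\kappa}\,\varepsilon G\le\big(\tfrac12+\kappa\big)\varepsilon G.$$
By Lemma 2(ii), $\|\nabla\Pi\|_1\le d^2M$ on $Q_1$, and the same lemma in one variable gives $L\le k^2M$. Therefore
$$G^2\le\min\{d^2LM,\ nL^2\}\le K^2M^2.\tag{16}$$

▷ *Rounding.* A global minimizer satisfies $J_\varepsilon(U)\le\Pi^*$. Since $|a_i|\le1/12$, the penalty at $U$ is at least $0.9\,\delta^2/\varepsilon$. As $[U,S]\subset Q_R$,
$$\Pi(S)-\Pi^*\le\Pi(S)-J_\varepsilon(U)\le1.2\,G\delta-0.9\,\delta^2/\varepsilon\le\tfrac25\varepsilon G^2.$$
Finally, $\varepsilon G^2\le\kappa M$ by (16). ∎

The order of $K$ is optimal in all three parameters. Our example adapts the use of a Chebyshev polynomial of the Hamming weight by Nisan and Szegedy [10].

**Proposition 2.** *For all $n\ge2$, $1\le k\le d$, $M>0$ and $\sqrt n<r<\infty$, there is an objective with these parameters whose global minimizers satisfy $\liminf_{\varepsilon\to0}\delta/\varepsilon\ge KM/6$.*

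*Proof.* Let $h=\lfloor\min\{d/k,\sqrt n\}\rfloor$, so that $k^2h\ge K/2$. Let $f$ be the multilinear polynomial in $h^2$ variables which agrees with $T_h(h^{-2}\sum_ix_i)$ at Boolean points. It has degree at most $h$, and $|f|\le1$ on the cube. At $\mathbf 1=(1,\dots,1)$ we have $f(\mathbf1)=1$ and
$$\partial_if(\mathbf1)=\frac{1-T_h(1-2/h^2)}2=\sin^2\!\Big(h\arcsin\frac1h\Big)\ge\sin^21>0.7.$$
Take $\Pi(V)=-Mf\big(T_k(v_1),\dots,T_k(v_{h^2})\big)$. Its degree is at most $kh\le d$, and $\Pi(\mathbf1)=\Pi^*=-M$. Furthermore $g:=\|\nabla\Pi(\mathbf1)\|_2\ge0.7k^2hM$.

Let $\varepsilon\to0$ with all other data fixed. Comparison with the point $\mathbf1-\frac\varepsilon2\nabla\Pi(\mathbf1)$ gives
$$J_\varepsilon(U)\le\Pi^*-\varepsilon g^2/4+O(\varepsilon^2).$$
By Theorem 1, $\delta=O(\varepsilon)$, so $U$ is eventually interior. Then (3) reads $\nabla\Pi(U)=-\frac2\varepsilon(U-S)+O(\varepsilon)$, and Taylor's formula gives
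$$J_\varepsilon(U)=\Pi(S)-\delta^2/\varepsilon+O(\varepsilon^2).$$
Since $\Pi(S)\ge\Pi^*$, we conclude that $\liminf\delta/\varepsilon\ge g/2\ge KM/6$. ∎

*Remark 4.* Let $\Pi$ be a signed sum of distinct multilinear monomials of degree $4$, with each variable occurring at most $\Delta$ times. Then $L\le\Delta$ and $G\le\Delta\sqrt n$. Setting the four variables of one monomial equal to $r/2$, and the others to zero, shows that $G_r\ge r^3/4$. The right-hand side of (1) thus exceeds $n^{3/2}\varepsilon$.

For $\varepsilon\le1/(64\Delta)$, Theorem 4 gives $\delta\le\frac34\Delta\sqrt n\,\varepsilon$ at every local minimizer. It also shows that rounding a global minimizer loses at most a fraction $\frac{16}5\Delta\varepsilon$ of the range of $\Pi$ on $\{\pm1\}^n$, whatever $n$ is.

## 6 On The Choice of The Parameters

### 6.1 Choice of $\varepsilon$

Write $\Pi=\sum_\alpha c_\alpha V^\alpha$. To reach a precision $\delta\le\zeta$ with $c=0$, the rule in [11] is
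$$\varepsilon\le\frac{\zeta}{4L_r\sqrt n},\qquad L_r=\max_i\sum_\alpha|c_\alpha|\,\alpha_i\,r^{|\alpha|-1}.$$
Under the hypotheses of Theorem 4, it suffices to take $\varepsilon\le4\zeta/(3G)$, where $G\le\min\{L_1\sqrt n,\ KM\}$. For a homogeneous objective of degree $d$, the constant $L_1$ is smaller than $L_r$ by the factor $r^{d-1}>n^{(d-1)/2}$.

Suppose in addition that $\Pi$ takes integer values on $\{\pm1\}^n$ and that $\varepsilon G^2<5/2$. Then every global minimizer rounds to an exact solution of the Boolean program.

### 6.2 Choice of $c$

Let $0<c\varepsilon<1$ and $\theta=\sqrt{1-c\varepsilon}$. Completing the square gives
$$J_\varepsilon(\theta Y)=\frac{\theta^4}{4\varepsilon}\sum_i(y_i^2-1)^2+\Pi(\theta Y)+\text{constant}.$$
Section 5 therefore applies to $U/\theta$, with $\eta=\varepsilon M/\theta^4$ and radius $r/\theta$. Under the hypotheses of Theorem 3(i) for these values, $\|U-\theta S\|_2\le\theta\delta^*$, and hence
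$$\Big|\,\delta-\big(1-\sqrt{1-c\varepsilon}\,\big)\sqrt n\,\Big|\le\frac{5d^2\varepsilon M}{8\theta^3}.$$
For fixed $M$ and $d$, the term of order $\sqrt n\,\varepsilon$ is thus caused by the regularization alone. This supports the choice $c=0$.

### 6.3 Choice of The Constraint Set

For $d\ge5$, Proposition 1 shows that a uniform guarantee on the ball requires $\eta=O(r^{4-d})$. A box avoids this restriction.

Let $c=0$, $d\ge4$, $\eta\le d^{-4}$ and $\rho=1+d^{-2}$. Then (13) holds, by (14). Lemma 2(ii) gives $v_i\,\partial_iJ_\varepsilon(V)>0$ whenever $V\in Q_\rho$ and $|v_i|=\rho$. Every local minimizer over $Q_\rho$ is therefore interior, and Theorem 3 with $r=\infty$ gives $\delta\le\delta^*$, with no condition involving $n$. For the same reason, the gradient flow of $J_\varepsilon$ never leaves $Q_\rho$.

## 7 Conclusion and Perspective

We have extended the error bound for the quartic penalty to all local minimizers and found its optimal dependence on the degree and the dimension. For $d\ge4$, $c=0$ and small $\varepsilon$, the worst case in any number of variables is a one-dimensional Chebyshev problem. For multilinear objectives, the worst-case distance has order $\min\{d,\sqrt n\}\,\varepsilon M$.

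Several constants remain to be found. The best factor in Theorem 1 lies between $d-1$ and $d+1$ for even $d$. For $d=2,3$, Theorem 4 and the Chebyshev example identify the worst case only to first order, as $\frac12d^2\eta+O(\eta^2)$. In the multilinear case, our upper and lower bounds differ by an absolute factor.

## References

1. Banerjee, D., Mahapatra, S., Chaudhury, K.N.: Local-minima-preserving continuous relaxation of Ising problems. arXiv:2606.30333 (2026)
2. Boros, E., Hammer, P.L.: Pseudo-Boolean optimization. Discrete Appl. Math. 123, 155–225 (2002)
3. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
4. Eskenazis, A., Ivanisvili, P.: Polynomial inequalities on the Hamming cube. Probab. Theory Relat. Fields 178, 235–287 (2020)
5. Filmus, Y., Hatami, H., Keller, N., Lifshitz, N.: On the sum of the $L_1$ influences of bounded functions. Israel J. Math. 214, 167–192 (2016)
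6. Harris, L.A.: A proof of Markov's theorem for polynomials on Banach spaces. J. Math. Anal. Appl. 368, 374–381 (2010)
7. Li, S., Zhou, S.: Computing binary integer programming via a new exact penalty function. arXiv:2510.23209 (2025)
8. Liu, B., Wang, K., Xiao, D., Yu, Z.: Mathematical mechanism on dynamical system algorithms of the Ising model. arXiv:2012.01156 (2020)
9. MacKay, R.S., Sepulchre, J.-A.: Multistability in networks of weakly coupled bistable units. Physica D 82, 243–254 (1995)
10. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 301–313 (1994)
11. Niu, Y.-S., Glowinski, R.: Discrete dynamical system approaches for Boolean polynomial optimization. J. Sci. Comput. 92 (2022); arXiv:1912.10221
12. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer (2006)
13. Sarantopoulos, Y.: Bounds on the derivatives of polynomials on Banach spaces. Math. Proc. Cambridge Philos. Soc. 110, 307–312 (1991)
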